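# How Many Experts Do Individual Forecasts Need? A Sharp Trade-off Between Experts and Stiffness

Claude

*Autonomous unpublished manuscript*

## Abstract

The CADENCE framework of Lagemann et al. forecasts individual trajectories by mixing $K$ experts according to an $r$-dimensional context, and invokes Whitney's theorem to argue that $2r+1$ experts suffice. We determine what such mixtures can represent when the context enters only through a continuous router, the experts are arbitrary time-dependent Lipschitz vector fields, and the latent dimension is $q\ge2$. The answer depends on the *stiffness* $\Lambda$, the time integral of the model's Lipschitz constant.

For $C^s$ dynamics with contexts in $[0,1]^r$, where $r\le q$ and $s\ge 2r+7$, the best worst-case trajectory error is of order
$$K^{-s/r}/\Lambda$$
for all $K\ge r+1$ and all $\Lambda$ above a constant. For $K\le r$ it stays bounded away from zero. Experts drawn from the true family, as CADENCE assumes, reach only $K^{-2/r}$. The count $2r+1$ does not suffice to approximate vector fields. With unrestricted stiffness, however, it suffices to approximate the trajectories of smooth dynamics on every closed $r$-manifold of contexts. It cannot be lowered on $\mathbb{RP}^r$ when $r$ is a power of two.

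## 1 Introduction

Patients, cells and machines of one kind follow related but different dynamics. A convenient model lets a static context choose a convex combination of a few shared dynamics. Lagemann, Lagemann, Brunton and Mukherjee [1] build CADENCE on this idea. Their identifiability theorem holds up to an unquantified error caused by the finite expert pool, and they propose $K\ge2r+1$ on the basis of the Whitney embedding theorem. How small can the forecast error be, and is $2r+1$ the right number?

For vector fields, it is not. Whitney's theorem concerns nonlinear embeddings, whereas mixing is linear, and even a curve of vector fields can have an infinite-dimensional affine hull. Forecasts, however, are trajectories, and these depend nonlinearly on the mixing weights.

**The main idea.** A flow can do arithmetic on its routing weights. We construct small excursions of the state that multiply two functions of the context exactly, at a Lipschitz cost independent of their size. These excursions supply the part of the dynamics that the experts do not span. Conversely, an integration by parts shows that trajectories with error $\varepsilon$ can hide a velocity error of order at most $(1+\Lambda)\varepsilon$ in the weak sense. The two estimates match.

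Our contributions, all for $q\ge2$, are as follows.

1. **The optimal trade-off.** For $C^s$ dynamics on $[0,1]^r$ with $r\le q$ and $s\ge2r+7$, the optimal error is of order $K^{-s/r}/\Lambda$ once $K\ge r+1$ and $\Lambda$ exceeds a constant (Theorem 1 and Table 1).
2. **A dichotomy for each system.** For every $C^\infty$ family on $[0,1]^r$ with bounded derivatives and every $K\ge r+1$, either $K$ experts are exact or the optimal error has order exactly $1/\Lambda$ (Theorem 2).
3. **The role of Whitney's count.** With continuous routing and unrestricted stiffness, a cube of contexts needs exactly $r+1$ experts. A closed $r$-manifold needs at most $2r+1$, and this is attained whenever $r$ is a power of two (Theorem 3).

| Model | Optimal worst-case error |
|---|---|
| Continuous router, $K\le r$, any stiffness | $1$ |
| Hard router, any stiffness | $K^{-1/r}$ |
| Soft router, experts drawn from the true family | $K^{-2/r}$ |
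| **Soft router, free experts, $K\ge r+1$, stiffness $\Lambda\ge\Lambda_0$** | $K^{-s/r}/\Lambda$ |

*Table 1: Orders of trajectory error for $C^s$ dynamics on $[0,1]^r$, with $q\ge\max(r,2)$ and $s\ge2r+7$. Every row has matching upper and lower bounds.*

## 2 Problem Formulation

**Latent dynamics.** Let $\mathcal C$ be a compact context space and let $q\ge2$. A *field* is a bounded map $U:\mathbb R^q\times[0,1]\times\mathcal C\to\mathbb R^q$ that is measurable in $t$ and uniformly Lipschitz in $z$. We write $U_c=U(\cdot,\cdot,c)$, and $\Phi^U_{t_0,t}(z;c)$ for the flow from time $t_0$ to time $t$. The true dynamics form a field $V$.

**Forecast error.** With $Z\sim\mathcal N(0,I_q)$, define
$$\mathrm{MAE}(U,V)=\sup_{c,t}\ \mathbb E\big|\Phi^U_{0,t}(Z;c)-\Phi^V_{0,t}(Z;c)\big|,$$
$$\mathrm{Err}(U,V)=\sup_{c,\,z,\,t_0\le t}\big|\Phi^U_{t_0,t}(z;c)-\Phi^V_{t_0,t}(z;c)\big|.$$
The second covers every individual, enrollment time and horizon, and $\mathrm{MAE}\le\mathrm{Err}$. We prove all lower bounds for MAE and all upper bounds for Err, so "error" may mean either.

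**Stiffness.** Put
$$\mathrm{St}(U)=\sup_c\int_0^1\mathrm{Lip}\,U(\cdot,t,c)\,dt .$$
This is the exponent in Gronwall's inequality. It is also a natural proxy for the number of steps taken by an adaptive explicit solver.

## 3 Structural Assumptions and First Limits

**Assumption 1 (Routed context).** The forecaster is a *$K$-expert model*
$$U(z,t,c)=\sum_{k=1}^K\alpha_k(c)\,v_k(z,t),$$
where the $v_k$ are context-free fields and the router $\alpha:\mathcal C\to\Delta^{K-1}$ is continuous.

CADENCE uses the FiLM form $\gamma(w)\odot\tilde h+\beta(w)$ with $w=W\alpha(c)$. If the backbone $\tilde h$ is context-free and $\gamma,\beta$ are affine, this is a $K$-expert model. For continuous nonlinear $\gamma,\beta$ it is a $(2q+1)$-expert model, whatever $K$ is (see Section 4). Our lower bounds therefore cover both cases. The source also lets the backbone read $c$ directly. We exclude this, because a single expert could then represent everything.

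**Assumption 2 (Regular dynamics).** For $\mathcal C=[0,1]^r$, the field $V$ is the restriction of a function on $\mathbb R^q\times[0,1]\times\mathbb R^r$. It belongs to $\mathcal V_s$ if all partial derivatives of that function of order $0,\dots,s$ are continuous and bounded by $1$. On a cube or a closed smooth manifold, $V$ is a *smooth family* if it has bounded derivatives of every order.

Let $D(V)$ be the dimension of the affine hull of $\{V_c:c\in\mathcal C\}$. It can be infinite for $r=1$, as it is for $V=e^{-(z_1-c)^2}e_1$.

**Proposition 1 (Missing experts force stiffness).** Let $V$ be a smooth family with $D(V)\ge K$. There is $\eta>0$ such that every $K$-expert model satisfies
$$\sup|U-V|\ge\eta\qquad\text{and}\qquad \mathrm{MAE}(U,V)\ge\frac{\eta}{1+\mathrm{St}(U)} .$$

Two further choices in [1] restrict the model. Temperature annealing makes the router *hard*, meaning vertex-valued and possibly discontinuous. The Manifold Regularity Assumption takes the experts from the true family, which for affine conditioning means $v_k=V_{c_k}$.

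**Proposition 2 (Saturation).** Let $s\ge2$. The optimal worst-case error over $\mathcal V_s$ has order $K^{-1/r}$ for hard routers, and order $K^{-2/r}$ for experts drawn from the true family. The lower bounds need no restriction on stiffness.

Both propositions are proved in Appendix A.

## 4 Architectural Design: Exact Arithmetic Inside a Flow

**Features.** Let $F$ be a space of continuous functions on $\mathcal C$ with $1\in F$ and $\dim F=K$. An *$F$-field* is a finite sum $\sum f_k(c)v_k(z,t)$ with $f_k\in F$.

Every $F$-field is a $K$-expert model. Indeed, take a basis $1,f_1,\dots,f_{K-1}$ with $|f_k|\le1$. The functions $\alpha_k=(2+f_k)/(3K)$ for $k<K$, together with $\alpha_K=1-\sum_{k<K}\alpha_k$, are positive and span $F$. Adding unused experts covers the case $\dim F<K$.

**Programs.** A *move at scale $\lambda$* is the time-one map of an $F$-field with supremum at most $\lambda$ and Lipschitz constant at most $1$. A *program of length $\kappa$* is a sequence of $\kappa$ moves at one scale. By rescaling time, we can run it in any time window. It contributes at most $\kappa$ to the stiffness, and the state travels a distance of at most $\kappa\lambda$. The time-one map of an $F$-field with supremum at most $B\lambda$ and Lipschitz constant at most $B$ is a program of length $\lceil B\rceil$.

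For $a:\mathcal C\to\mathbb R$, let $\mathrm{cost}(a)$ be the least $\kappa$ such that, for every $\lambda>0$ and every coordinate $k$, both translations $z\mapsto z\pm\lambda a(c)e_k$ are realized exactly by programs of length at most $\kappa$ at scale $\lambda$. Cost is subadditive, and $\mathrm{cost}(a)\le1$ if $a\in F$ and $|a|\le1$.

**A periodic substitute for $y^2/2$.** The mixed second difference of $y^2/2$ with steps $a,b$ is $ab$. We need bounded functions with the same property.

**Lemma 1.** There are smooth $24$-periodic functions $\varphi_1,\varphi_2$ and increasing diffeomorphisms $u_1,u_2$ of $\mathbb R$, with $u_i(y+24)=u_i(y)+24$, such that
$$\sum_{i=1}^2\varphi_i''\big(u_i(y)+a\big)=1\qquad\text{for all }y\in\mathbb R,\ |a|\le2. \tag{1}$$

*Proof.* Take a smooth $H$ that vanishes on $(-\infty,-1]$ and satisfies $H(y)+H(-y)=1$. For $w\in\{4,8\}$, let $B_w$ be the $24$-periodic function equal to $H(w-|y|)$ on $[-12,12]$. It is smooth and has mean $w/12$.

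Let $u_1$ be the identity. Choose $u_2$ odd, commuting with translation by $24$, and equal to $y+4$ on $[1,7]$. It maps $[-1,1]$ onto $[-5,5]$ and $[7,17]$ onto $[11,13]$. For $|a|\le2$ we have
$$B_8(u_2(y)+a)=B_4(y+a).$$
Indeed, both sides equal $1$ on $[-1,1]$, equal $H(4-y-a)$ on $[1,7]$, and vanish on $[7,17]$. The interval $[-7,-1]$ follows by symmetry.

The functions $3B_4-1$ and $2-3B_8$ have mean zero. Take $\varphi_1$ and $\varphi_2$ to be periodic second antiderivatives of them. ∎

The warp $u_2$ is essential: if both $u_i$ were the identity, averaging (1) over $y$ would give $0=1$.

The maps $z_l\mapsto\lambda u_i(z_l/\lambda)$ and their inverses are programs of bounded length. To see this, note that the isotopy $(1-\tau)\mathrm{id}+\tau u_i$ is generated by a smooth periodic field $X(y,\tau)$, and use the field $\lambda X(z_l/\lambda,\tau)e_l$.

**Lemma 2 (Exact multiplication).** If $|a|,|b|\le1$ and $\theta\in[-2,2]$ is a constant, then
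$$\mathrm{cost}(\theta ab)\le4\,\mathrm{cost}(a)+4\,\mathrm{cost}(b)+C .$$
Consequently, if $x_1,\dots,x_r\in F$ take values in $[-1,1]$, the tensor Chebyshev polynomial $T_m(x)=\prod_iT_{m_i}(x_i)$ has cost at most $C_r(1+|m|)^3$.

*Proof.* To translate coordinate $k$, choose $l\ne k$ and put $y=z_l/\lambda$. Let $S_i^\pm$ be the shear that adds $\pm\lambda\theta\varphi_i(z_l/\lambda)$ to $z_k$. It is a program of bounded length. For $i=1$ and then $i=2$, perform these steps:

1. Warp $z_l$ by $u_i$ and apply $S_i^+$.
2. Translate $z_l$ by $\lambda a$ and apply $S_i^-$.
3. Translate $z_l$ by $\lambda b$ and apply $S_i^+$.
4. Translate $z_l$ by $-\lambda a$ and apply $S_i^-$.
5. Translate $z_l$ by $-\lambda b$ and undo the warp.

Every coordinate except $z_k$ is restored. Writing $u_i=u_i(y)$, the coordinate $z_k$ increases by
$$\lambda\theta\sum_i\big[\varphi_i(u_i+a+b)-\varphi_i(u_i+a)-\varphi_i(u_i+b)+\varphi_i(u_i)\big]=\lambda\theta ab,$$
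by integrating (1) twice. Replacing $\theta$ by $-\theta$ gives the opposite translation.

Next, $T_n=2T_{\lceil n/2\rceil}T_{\lfloor n/2\rfloor}-T_{n\bmod2}$. The largest cost $\kappa_p$ of $T_n(x_i)$ over $n\le2^p$ therefore satisfies $\kappa_0\le1$ and $\kappa_{p+1}\le8\kappa_p+C$. Hence $\kappa_p\le C8^p$. A further $r-1$ multiplications give the tensor product. ∎

**Lemma 3 (One modulated step).** Let $|a|\le1$, and let $G(z,c)$ be an $F$-field with $|G|\le\lambda$ and $\mathrm{Lip}\,G\le\mu$. There is a program at scale $\lambda$, of length at most $C_q(\mathrm{cost}(a)+1+\mu)$, whose map differs from
$$z\mapsto z+a(c)G(z,c)$$
by at most $C_q\lambda\mu$.

*Proof.* Treat the coordinates $k$ in turn, each with some $l\neq k$. The $F$-field $Y_i=G_k(z,c)\varphi_i'(z_l/\lambda)e_k$ has supremum at most $C\lambda$ and Lipschitz constant at most $C(1+\mu)$. For $i=1,2$, perform these steps:

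1. Warp $z_l$ by $u_i$ and flow along $-Y_i$ for unit time.
2. Translate $z_l$ by $\lambda a$ and flow along $Y_i$ for unit time.
3. Translate back and undo the warp.

All coordinates other than $z_k$ are restored exactly. During the flows of $\pm Y_i$, the coordinate $z_l$ is constant. Because the translations are exact, the state during these flows is within $C_q\lambda$ of the point $z$ where the whole program started. So $z_k$ increases by
$$G_k(z,c)\sum_i\big[\varphi_i'(u_i+a)-\varphi_i'(u_i)\big]+O(\lambda\mu).$$
The sum equals $a$ by (1). ∎

The error in Lemma 3 does not depend on the cost of $a$. This is what lets us use polynomials of unbounded degree.

## 5 Theoretical Analysis

We first treat the worst case over a smoothness class, then individual systems, and finally the topology of the context space. Full proofs are in Appendix A. Define
$$\mathcal E(K,\Lambda)=\sup_{V\in\mathcal V_s}\ \inf\big\{\text{error of }U:\ U\text{ is a }K\text{-expert model},\ \mathrm{St}(U)\le\Lambda\big\}.$$

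**Theorem 1 (Experts versus stiffness).** Let $\mathcal C=[0,1]^r$, $q\ge2$ and $s\ge2r+7$. There is $\Lambda_0$ such that the following hold for all $\Lambda\ge\Lambda_0$. All constants depend only on $q,r,s$.

(i) If $K\le r$, then $\mathcal E(K,\Lambda)\asymp1$.

(ii) If $K\ge r+1$, then
$$\frac{K^{-s/\min(r,q)}}{\Lambda}\ \lesssim\ \mathcal E(K,\Lambda)\ \lesssim\ \frac{K^{-s/r}}{\Lambda}.$$
In particular, $\mathcal E(K,\Lambda)\asymp K^{-s/r}/\Lambda$ when $r\le q$.

*Mechanism.* The experts carry local Taylor polynomials in $c$, leaving a remainder of size $K^{-s/r}$. We expand the remainder in Chebyshev modes and apply each mode by Lemma 3. High modes are expensive but small, so they can be applied rarely. This avoids any logarithmic loss.

**Theorem 2 (Dichotomy for each system).** Let $q\ge2$. Let $\mathcal C$ be either $[0,1]^r$ with $r\le K-1$, or a closed manifold that embeds smoothly in $\mathbb R^{K-1}$. Let $V$ be a smooth family.

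(i) If $D(V)<K$, then $V$ is itself a $K$-expert model.

(ii) If $D(V)\ge K$, the optimal error of $K$-expert models with stiffness at most $\Lambda$ has order $1/\Lambda$ as $\Lambda\to\infty$, with constants depending on $V$ and $K$. This rate is attained by a shared backbone with time-dependent biases, $v_k=v(z,t)+b_k(t)$.

(iii) If $D(V)\ge K$ and we instead require $\mathrm{Lip}\,U(\cdot,t,c)\le L$ for all $t,c$, the optimal error is $L^{-1+o(1)}$ as $L\to\infty$.

Let $K^*(\mathcal C)$ be the least $K$ for which $K$-expert models achieve arbitrarily small error on every smooth family.

**Theorem 3 (Whitney's count is sharp for trajectories).** Let $q\ge2$. Then $K^*([0,1]^r)=r+1$. Every closed smooth $r$-manifold has $K^*\le2r+1$. If $r$ is a power of two, then $K^*(\mathbb{RP}^r)=2r+1$.

*Consequence.* For Euclidean contexts, the count proposed in [1] can be lowered to $r+1$ and no further. As a bound in terms of intrinsic dimension, it cannot be improved in general. In both cases, a system that is not exactly a mixture needs stiffness of order $1/\varepsilon$ to reach error $\varepsilon$.

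## 6 Related Work

**Ensemble control.** The closest precedent is the observation of Li and Khaneja [2] that Lie brackets generate polynomials in a dispersed parameter. Agrachev, Baryshnikov and Sarychev [3] and Chen [4] proved general criteria for approximate ensemble controllability and path tracking. The qualitative principle that a separating router gives universality comes from this line of work. For fixed smooth control fields, the cost of following a bracket direction grows with its depth [5]. What is new here is the optimal rate. By choosing fields at the scale of the error, we obtain every polynomial at the same rate $1/\Lambda$, and we prove the matching lower bound jointly in $K$ and $\Lambda$. The recursion in Lemma 2, which borrows a coordinate and restores it, is modelled on Ben-Or and Cleve [6].

**Approximation and conditioning.** The rate $K^{-s/r}$ for linear approximation is classical [7], and Proposition 2 is an instance of the familiar saturation of positive operators. Approximation rates are known for hypernetworks [8], mixtures of experts in regression [9], and affinely parameterized networks [10]. Geshkovski and Ruiz-Balet [11] construct conditional normalizing flows. To our knowledge, none of these works gives a trade-off between the rank of the conditioning and the stiffness of a flow.

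Our lower bounds use two standard tools: sign-pattern counting [12, 13] and the Borsuk–Ulam theorem, as in [14]. Lemma 5 is a form of the classical non-embedding theorem for projective spaces [15].

**Identifiability from snapshots.** Recent work [16, 17] studies when marginals determine a vector field. Our question is complementary. The lower bounds here constrain the model class itself, so they hold for every training procedure, even with dense longitudinal data.

## 7 Discussion and Limitations

Experts and stiffness substitute for each other. In the sharp range of Theorem 1, worst-case error $\varepsilon$ is achievable exactly when $K^{s/r}\Lambda\gtrsim1/\varepsilon$, up to constants. A good forecast from a few experts is therefore not evidence of a few archetypes unless stiffness is controlled: $r+1$ experts imitate every smooth family on the cube.

**Limitations.** The upper bounds are representation results. They do not address sample size, network width or optimization, and they use more freedom than FiLM with time-independent modulation. The models in Theorem 1 concentrate their stiffness in short windows. Under a pointwise Lipschitz bound we determine only the exponent at fixed $K$.

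**Future directions.** We leave open the exponent of $K$ when $r>q$, the rates for $s<2r+7$, and the case $q=1$.

## References

[1] C. Lagemann, K. Lagemann, S. L. Brunton, S. Mukherjee. Learning individual dynamics from sparse cross-sectional snapshots. arXiv:2605.23470.

[2] J.-S. Li, N. Khaneja. Noncommuting vector fields, polynomial approximations and control of inhomogeneous quantum ensembles. arXiv:quant-ph/0510012.

[3] A. Agrachev, Yu. Baryshnikov, A. Sarychev. Ensemble controllability by Lie algebraic methods. arXiv:1603.07133.

[4] X. Chen. Structure theory for ensemble controllability, observability, and duality. arXiv:1804.10882.

[5] F. Jean. *Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning*. Springer, 2014.

[6] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.

[7] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

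[8] T. Galanti, L. Wolf. On the modularity of hypernetworks. arXiv:2002.10006.

[9] S. He, B. Yang, J. Hu, Z. Gao, Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.

[10] S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157.

[11] B. Geshkovski, D. Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606.

[12] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[13] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[14] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

[15] J. Milnor, J. Stasheff. *Characteristic Classes*. Princeton, 1974.

[16] J. Botvinick-Greenhouse, Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671.

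[17] N. D. Nguyen, V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060.

[18] H. Whitney. The self-intersections of a smooth $n$-manifold in $2n$-space. *Ann. of Math.* 45, 1944.

## Appendix A: Proofs of Theoretical Results

### A.1 From trajectories to velocities

Write $\langle W,\phi\rangle=\int_0^1\!\int W\cdot\phi\,dz\,dt$.

**Lemma 4.** Let $V$ and $\nabla_zV$ be bounded and continuous, and let $Q\subset\mathbb R^q$ be bounded and open. For every field $U$, every context $c$ and every $\phi\in C_c^\infty(Q\times(0,1);\mathbb R^q)$,
$$|\langle U_c-V_c,\phi\rangle|\le C\Big[(1+\mathrm{St}(U))\|\phi\|_\infty+\|\partial_t\phi+(V_c\cdot\nabla)\phi\|_\infty\Big]\mathrm{MAE}(U,V).$$
The constant depends only on $q$, $Q$ and the bounds on $V$ and $\nabla_zV$.

*Proof.* Let $z_t$ and $\hat z_t$ be the trajectories of $V_c$ and $U_c$ from $z$ at time $0$. Put $e_t=\hat z_t-z_t$, $J_t=\det D_zz_t$ and $\psi_t=J_t\,\phi(z_t,t)$. For almost every $t$,
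$$(U_c-V_c)(z_t,t)=\dot e_t-\big[U_c(\hat z_t,t)-U_c(z_t,t)\big].$$
Change variables along the true flow and integrate by parts in $t$. This gives
$$|\langle U_c-V_c,\phi\rangle|\le\int_0^1\!\!\int\Big(|\dot\psi_t|+|\psi_t|\,\mathrm{Lip}\,U(\cdot,t,c)\Big)|e_t|\,dz\,dt .$$
Here $J_t\le C$ and
$$\dot\psi_t=J_t\big[\partial_t\phi+(V_c\cdot\nabla)\phi+(\operatorname{div}V_c)\phi\big](z_t,t).$$
The integrand vanishes unless $z$ is within $\sup|V|$ of $Q$. The Gaussian density is bounded below on that set, so the integral of $|e_t|$ over it is at most $C\,\mathrm{MAE}(U,V)$. ∎

### A.2 Proof of Proposition 1

Choose $c_0,\dots,c_K$ so that the fields $V_{c_i}-V_{c_0}$, $1\le i\le K$, are linearly independent. They are then independent as distributions, so there are test fields $\phi_1,\dots,\phi_K$ with $\langle V_{c_i}-V_{c_0},\phi_j\rangle=\delta_{ij}$.

For a $K$-expert model, the matrix $\langle U_{c_i}-U_{c_0},\phi_j\rangle$ has rank at most $K-1$. It therefore differs from the identity by at least $1/K$ in some entry. Hence $|\langle U_{c_i}-V_{c_i},\phi_j\rangle|\ge1/(2K)$ for some $i\ge0$ and some $j$. The first claim follows at once, and the second follows from Lemma 4. ∎

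### A.3 Proof of Proposition 2

For the upper bounds, take experts $V_{c_p}$ on a grid of mesh $h\asymp K^{-1/r}$. Nearest-node routing gives $|U-V|\le Ch$, and multilinear interpolation gives $|U-V|\le Ch^2$. Gronwall's inequality transfers these bounds to Err. For $K<2^r$, use a single expert.

For the lower bounds, take
$$V(z,t,c)=\eta\Big(\sum_{i=1}^rc_i\,t^{i-1}+|c|^2t^r\Big)e_1, \tag{2}$$
where the $c_i$ are the coordinates of $c$. After a cutoff outside the cube, $V\in\mathcal V_s$ for small $\eta>0$. The displacement is a polynomial in $t$ whose coefficients are fixed nonzero multiples of the entries of $(c,|c|^2)$. All norms on such polynomials are equivalent.

*Hard routers.* Take $K+1$ contexts at mutual distance $\gtrsim K^{-1/r}$. Two of them receive the same expert, so $\mathrm{MAE}\gtrsim K^{-1/r}$.

*Experts from the family.* Let the experts correspond to contexts $y_1,\dots,y_K$, and let $\varepsilon=\mathrm{MAE}$. For every $c$, both $\sum\alpha_ky_k-c$ and $\sum\alpha_k|y_k|^2-|c|^2$ are $O(\varepsilon)$. Expanding the square gives $\sum\alpha_k|y_k-c|^2\lesssim\varepsilon$. By a volume bound, some $c$ is at distance $\gtrsim K^{-1/r}$ from every $y_k$. Hence $\varepsilon\gtrsim K^{-2/r}$. ∎

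### A.4 The lower bound in Theorem 1(ii)

**Step 1 (A sign matrix far from low rank).** We claim that for $n\ge128K$ there is $S\in\{\pm1\}^{n\times n}$ with
$$\sum_{i,j}|S_{ij}-M_{ij}|\ge n^2/4\qquad\text{whenever }\operatorname{rank}M\le K. \tag{3}$$

Warren's theorem [12] states that $m$ real polynomials of degree at most $g$ in $v\le m$ variables take at most $(4egm/v)^v$ sign vectors in $\{\pm1\}^m$. The entries of a matrix of rank at most $K$ are quadratic in the $2nK$ entries of its factors. There are therefore at most $(4en/K)^{2nK}$ such sign patterns.

By Hoeffding's inequality, a uniformly random $S$ is within Hamming distance $n^2/4$ of a given pattern with probability at most $e^{-n^2/8}$. Since $16\log(4ex)<x$ for $x\ge128$, some $S$ is farther than $n^2/4$ from all the patterns.

Given $M$, perturb its factors so that all entries become nonzero and the nonzero entries keep their signs. Wherever the resulting sign disagrees with $S_{ij}$, we have $S_{ij}M_{ij}\le0$ and hence $|S_{ij}-M_{ij}|\ge1$. This proves (3).

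**Step 2 (The system).** Put $d=\min(r,q)$, $\ell=\lceil(128K)^{1/d}\rceil$ and $n=\ell^d$. Fix $b\in C_c^\infty((0,1)^d)$ with $0\le b\le1$ and $b=1$ at the centre. Let $b_1,\dots,b_n$ be its rescaled copies on the grid cubes of side $1/\ell$. Write $z',c'$ for the first $d$ coordinates, and set
$$V(z,t,c)=\eta\sum_{i,j}S_{ij}\,b_i(c')\,b_j(z')\,e_1,\qquad\eta=\eta_0\ell^{-s}.$$
The supports are disjoint, so $V\in\mathcal V_s$ for a small constant $\eta_0$. Choose contexts $c_i$ with $c_i'$ at the centre of cube $i$.

**Step 3 (Testing).** Let $\zeta$ be a fixed bump function of $t$ and the remaining $q-d$ coordinates, normalized by $\int\zeta\int b^2=1$. Put $\phi_j=b_j(z')\zeta e_1$. Then $\langle V_{c_i},\phi_j\rangle=\eta S_{ij}/n$.

For a $K$-expert model, the matrix $M_{ij}=(n/\eta)\langle U_{c_i},\phi_j\rangle$ has rank at most $K$. By (3), some row $i$ has $\sum_j|M_{ij}-S_{ij}|\ge n/4$. For suitable signs, $\phi=\sum_j\pm\phi_j$ therefore satisfies
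$$\langle U_{c_i}-V_{c_i},\phi\rangle\ge\eta/4 .$$
Moreover, $\|\phi\|_\infty\le C$ and $\|\partial_t\phi+(V_{c_i}\cdot\nabla)\phi\|_\infty\le C(1+\eta\ell)\le C'$. Lemma 4 gives
$$(1+\mathrm{St}(U))\,\mathrm{MAE}(U,V)\gtrsim\eta\asymp K^{-s/d}.\qquad∎$$

### A.5 The upper bound in Theorem 1(ii)

For later use, we allow any integer $\nu\ge r+4$, any $s\ge\nu+r+3$, and any bound $B$ on the derivatives of $V$ up to order $s$. Constants may depend on $q,r,s,\nu,B$. Theorem 1 is the case $\nu=r+4$, $B=1$.

**Step 1 (Decomposition).** Let $h=1/n$ for an integer $n\ge1$. For $p\in\{0,\dots,n\}^r$, let $c_p=hp$ and let $\chi_p$ be the tensor hat function at $c_p$. The $\chi_p$ form a partition of unity on the cube. Let $P_p$ be the Taylor polynomial of $V$ in $c$, of degree $s-1$, at $c_p$. Put
$$V^0=\sum_p\chi_pP_p,\qquad R_p(z,t,x)=(V-P_p)(z,t,c_p+hx),\quad x\in[-1,1]^r .$$
The supremum and Lipschitz constant of $V^0$ are at most $C$. By Taylor's theorem,
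$$|\partial_x^\beta R_p|+h\,|\partial_x^\beta\nabla_zR_p|\le Ch^s\qquad(|\beta|\le s-1).$$

Expand $R_p=\sum_{m\in\mathbb N_0^r}T_m(x)\,g_{p,m}(z,t)$. In the integral for $g_{p,m}$, substitute $x_i=\cos\theta_i$. For $m\ne0$, integrate by parts $s-1$ times in the variable with the largest $m_i$. This gives
$$|g_{p,m}|+h\,|\nabla_zg_{p,m}|\le A_m:=Ch^s(1+|m|)^{1-s}. \tag{4}$$
In particular, the series converges absolutely and uniformly.

Let $\operatorname{tri}(y)=y$ on $[-1,1]$, extended by $\operatorname{tri}(y+2)=-\operatorname{tri}(y)$. For $\sigma\in\{0,1\}^r$, define $x^\sigma(c)=\operatorname{tri}(c/h-\sigma)$ coordinatewise. If $p\equiv\sigma\pmod2$, then on the support of $\chi_p$ the vector $x^\sigma$ equals $(c-c_p)/h$ up to fixed coordinate signs. Chebyshev polynomials are even or odd, so these signs can be absorbed into $g_{p,m}$. With $j=(\sigma,m)$ we obtain
$$V=V^0+\sum_ja_j(c)\,G_j(z,t,c),\qquad a_j=T_m(x^\sigma),\quad G_j=\sum_{p\equiv\sigma}\chi_p\,g_{p,m}. \tag{5}$$

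Let $F$ be spanned by the coordinates of the $x^\sigma$ and the functions $\chi_p(c)(c-c_p)^\beta$ with $|\beta|\le s-1$. Then $1\in F$, the fields $V^0$ and $G_j$ are $F$-fields, and $\dim F\le K_0n^r$ for a constant $K_0$. For $K\ge K_0$, choose $n=\lfloor(K/K_0)^{1/r}\rfloor$.

*One-patch version.* For $r+1\le K<K_0$, use a single node at the centre of the cube, with $\chi=1$, $h=1/2$, $P=V^0=0$ and $x=2c-1$. Then (4) and (5) hold with a single $\sigma$, and $F$ is the $(r+1)$-dimensional space of affine functions.

In both versions, $\dim F\le K$ and $h\asymp K^{-1/r}$.

**Step 2 (Schedule).** Fix an integer $N\ge1$ and put $\delta=h^s/N$. For $j=(\sigma,m)$ define
$$n_j=\lfloor N(1+|m|)^{-\nu}\rfloor,\qquad\lambda_j=\frac{A_m}{\max(n_j,1)},\qquad\kappa_j=C_1(1+|m|)^3,$$
where $C_1$ is a large integer. Call $j$ *active* if $n_j\ge1$. Only finitely many $j$ are active.

Since $\max(\lfloor x\rfloor,1)\ge x/2$, we have $\lambda_j\le C\delta(1+|m|)^{-r-2}$. Together with $\nu\ge r+4$, this gives
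$$\sum_j\lambda_j\le C\delta,\qquad\sup_j\kappa_j\lambda_j\le C\delta,\qquad\sum_jn_j\kappa_j\le CN. \tag{6}$$

For each active $j$, split $[0,1]$ into $n_j$ equal intervals $I$, with right endpoints $t_I$. Integrate the mode along the true flows of the nodes:
$$G_{j,I}(z,c)=\sum_{p\equiv\sigma}\chi_p(c)\int_Ig_{p,m}\big(\Phi^V_{t_I,\tau}(z;c_p),\tau\big)\,d\tau .$$
This is an $F$-field. By (4), $|G_{j,I}|\le\lambda_j$ and $\mathrm{Lip}\,G_{j,I}\le\mu_j:=C\lambda_j/h$. Moreover,
$$\sum_{j\text{ active}}n_j\mu_j\le C\sum_mA_m/h\le C. \tag{7}$$
Lemmas 2 and 3 give a program at scale $\lambda_j$ whose map is
$$z\mapsto z+a_j(c)\,G_{j,I}(z,c)+O(\lambda_j\mu_j). \tag{8}$$
After padding with identity moves, its length is exactly $\kappa_j$.

Run this program in a window contained in $[t_I-\delta,t_I]\subset I$. Choose the finitely many windows to be pairwise disjoint, with total length at most $\delta$. Outside the windows, let $U=V^0$. Then $U$ is an $F$-field, hence a $K$-expert model. By (6), $\mathrm{St}(U)\le C_2N$.

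**Step 3 (Error of one program).** Fix $c$ and a true trajectory $(z_t)_{t\in[0,1]}$. Let $\hat z_t$ be the model trajectory with $\hat z_{t_0}=z_{t_0}$, and put $e_t=\hat z_t-z_t$.

If $\chi_p(c)\ne0$, then $|V_c-V_{c_p}|\le Ch$. Hence
$$\big|\Phi^V_{t_I,\tau}(z_{t_I};c_p)-z_\tau\big|\le Ch/n_j\qquad(\tau\in I).$$
The factor $h$ cancels the $1/h$ in the gradient bound (4), so
$$\Big|G_{j,I}(z_{t_I},c)-\int_IG_j(z_\tau,\tau,c)\,d\tau\Big|\le C\lambda_j/n_j .$$
Let $t_{j,I}\ge t_0$ be the start of the window of $(j,I)$. Then $|\hat z_{t_{j,I}}-z_{t_I}|\le|e_{t_{j,I}}|+C\delta$. By (8) and $\lambda_j\le C\delta$, the completed program displaces $\hat z$ by
$$a_j(c)\int_IG_j(z_\tau,\tau,c)\,d\tau+O\Big(\frac{\lambda_j}{n_j}+\mu_j\delta+\mu_j|e_{t_{j,I}}|\Big). \tag{9}$$

**Step 4 (Accumulation).** Sum (9) over the windows contained in $[t_0,t]$, add the motion under $V^0$, and compare with the integral of (5) along $z_\tau$. The remaining discrepancies are these:

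- For an active $j$, the intervals $I$ that were counted differ from $[t_0,t]$ by a set of measure at most $2/n_j$. This contributes at most $2\lambda_j$.
- An inactive $j$ contributes at most $A_m=\lambda_j$.
- At most two windows are cut by $t_0$ or $t$. Each moves $\hat z$ by at most $\sup_j\kappa_j\lambda_j$.
- Switching off $V^0$ during the windows contributes at most $C\delta$.
- Evaluating $V^0$ at $\hat z_\tau$ instead of $z_\tau$ contributes at most $C\int_{t_0}^t|e_\tau|\,d\tau$.

By (6) and (7),
$$|e_t|\le C\delta+C\int_{t_0}^t|e_\tau|\,d\tau+C\sum_{t_0\le t_{j,I}<t}\mu_j|e_{t_{j,I}}| .$$
The right side has the form $C\delta+\int_{[t_0,t)}|e|\,d\mathfrak m$, where the measure $\mathfrak m$ has total mass at most $C$ by (7). Gronwall's inequality for measures gives $|e_t|\le C\delta e^{C}$.

Thus $\mathrm{Err}(U,V)\le Ch^s/N$. Taking $N=\lfloor\Lambda/C_2\rfloor$ and $\Lambda_0=\max(C_2,1)$ completes the proof. ∎

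### A.6 Proof of Theorem 2

**(i)** Write $V_c=V_{c_0}+\sum_{i\le D(V)}f_i(c)(V_{c_i}-V_{c_0})$ in an affine basis. Each $f_i$ is a linear combination of finitely many point evaluations of $V_c-V_{c_0}$, so it is continuous. Hence $V$ is an $F$-field with $\dim F\le K$.

**(ii)** The lower bound is Proposition 1. For the upper bound on a manifold, embed $\mathcal C$ in $(0,1)^{K-1}$ and extend $V$ using a tubular retraction and a cutoff. This reduces the problem to a cube, whose dimension we again call $r\le K-1$.

The one-patch version of A.5 gives error $O(1/\Lambda)$. In that version the fields $G_{j,I}$, the warps and the shears are context-free. The only other moves are translations by affine functions of $c$. The experts therefore have the form $v(z,t)+b_k(t)$.

**(iii)** Since $\mathrm{St}(U)\le L$, Proposition 1 gives a lower bound of order $1/L$. For the upper bound, use the one-patch model with arbitrarily large $\nu$. Because $V^0=0$, this model is just a sequence of $M=\sum_jn_j\kappa_j$ moves, where $N\le M\le CN$.

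Let $\omega(t)\in[0,M]$ be the fractional number of moves executed by time $t$. It is continuous and nondecreasing. Each window lies in its own interval $I$, and active modes have $1+|m|\le N^{1/\nu}$. Hence
$$|\omega(t)-Mt|\le\sum_{j\text{ active}}\kappa_j\le CN^{(r+3)/\nu}.$$

Now give every move a slot of length $1/M$. The new model has Lipschitz constant at most $M$ at all times. Its flow from $t_0$ to $t$ is the old flow from $t_0'$ to $t'$, where $\omega(t_0')=Mt_0$ and $\omega(t')=Mt$. Both times shift by at most $CN^{-1+(r+3)/\nu}$, and the true flow is Lipschitz in both times. With $N\asymp L$, the error is at most $C_\nu L^{-1+(r+3)/\nu}$. Since $\nu$ is arbitrary, the claim follows. ∎

### A.7 Proofs of Theorem 1(i) and Theorem 3

**Lemma 5.** If $r$ is a power of two, every continuous map $\alpha:\mathbb{RP}^r\to\mathbb R^{2r-1}$ takes the same value at two orthogonal lines.

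*Proof.* Identify $\mathbb R^{r+1}$ isometrically with the real polynomials of degree at most $r$, under the inner product $\sum_{i=1}^{2r}u(i)v(i)$. Ordered pairs of orthogonal lines form a closed $(2r-1)$-manifold $X$, on which swapping acts freely. Maps $X\to\mathbb R^{2r-1}$ that change sign under the swap are sections of a rank $2r-1$ vector bundle over the quotient.

For orthonormal $a,b$, put $u=(a+b)/\sqrt2$ and $v=(a-b)/\sqrt2$. This induces a bijection between unordered pairs $\{[a],[b]\}$ and unordered pairs $\{[u],[v]\}$ of orthogonal lines. Consider the section
$$f([a],[b])=\big(a(i)^2-b(i)^2\big)_{i<2r}=\big(2u(i)v(i)\big)_{i<2r}.$$
By orthogonality, $f=0$ exactly when $u(i)v(i)=0$ for all $i\le2r$. Each of $u,v$ has at most $r$ roots. They must therefore vanish on complementary $r$-subsets of $\{1,\dots,2r\}$, and every such partition determines one zero. The number of zeros in the quotient is
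$$\tfrac12\tbinom{2r}{r}=\tbinom{2r-1}{r-1}.$$
This is odd by Lucas's theorem, since every binary digit of $2r-1$ is $1$.

These zeros are transverse. Suppose $(\dot u,\dot v)$ is tangent to the orthonormal pairs and lies in the kernel of $df$. Then $\dot u(i)v(i)+u(i)\dot v(i)=0$ for all $i\le2r$, the last equation coming from orthogonality. Thus $\dot u$ vanishes at the $r$ roots of $u$, so it is a multiple of $u$. Since $\dot u\perp u$, it is zero. Likewise $\dot v=0$.

The parity of the zeros of a transverse section is the top Stiefel–Whitney number of the bundle, which vanishes if some continuous section is nowhere zero [15]. Hence the section $\alpha([a])-\alpha([b])$ has a zero. ∎

**Lower bounds.** Let $V$ be a smooth family for which $c\mapsto V_c$ is injective. On the cube use (2). On a manifold use $V=\sum_if_i(c)t^ie_1$, where $f$ is a smooth embedding. The function
$$\rho(c,c')=\sup_t\mathbb E\big|\Phi^V_{0,t}(Z;c)-\Phi^V_{0,t}(Z;c')\big|$$
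is continuous, and positive for $c\ne c'$. If $\alpha(c)=\alpha(c')$, then $\mathrm{MAE}\ge\rho(c,c')/2$.

Regard $\Delta^{K-1}$ as a subset of $\mathbb R^{K-1}$. On the cube with $K\le r$, the Borsuk–Ulam theorem gives $\alpha(c)=\alpha(c')$ for an antipodal pair on the inscribed sphere. On $\mathbb{RP}^r$ with $r$ a power of two and $K\le2r$, Lemma 5 gives an orthogonal pair. Both sets of pairs are compact and avoid the diagonal. So MAE is bounded below, uniformly over all models.

**Upper bounds.** For Theorem 1(i), take $U=0$. For Theorem 3, apply Theorem 2 with $K=r+1$ on the cube. On a closed $r$-manifold, apply it with $K=2r+1$, using Whitney's theorem [18] that every such manifold embeds smoothly in $\mathbb R^{2r}$. ∎
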